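\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumptions}[thm]{Assumptions}
\newtheorem{challenges}[thm]{Challenges}
\newtheorem{algo}{Algorithm}
\newtheorem*{contributions}{Contributions}
\setlist[enumerate]{label=\textbf{(\roman*)},noitemsep}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qs}{Q_{\odot}}
\newcommand{\Ts}{T_{\odot}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\rend}{r_{\mathrm{end}}}
\newcommand{\Nav}{N_{\mathrm{av}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Beyond Linear Convergence for Distributed Value Iteration with Nonparametric Bellman Mappings}
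\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many rounds of communication are needed to compute the fixed point of a nonparametric Bellman mapping (B-Map) whose data are scattered over a connected graph. Akiyama and Slavakis showed that, if the B-Map is a $\beta$-contraction and the iterates stay bounded, distributed value iteration (VI) reaches a neighborhood of the fixed point. Known fixed-point methods remove the residual error, at a cost proportional to $\log(1/\varepsilon)$ for accuracy $\varepsilon$. The algorithm proposed here improves this dependence exponentially, with messages of the same order of size and with contraction in an arbitrary norm. With high probability it needs $O(\Delta hD\lambda^6)$ rounds, where $\Delta$ is the diameter, $D$ is the number of features, $h\le1/(1-\beta)$, and $\lambda$ is logarithmic in the number of samples and only doubly logarithmic in $1/\varepsilon$. The output is exact once $\varepsilon$ is below the smallest relative action gap. A variant with heavier local computations is exact after a number of rounds that does not depend on the gaps at all. Finally, a lower bound for arbitrary randomized algorithms shows that, for fixed $\beta\ge1/2$ and messages of polynomial length, the worst-case round complexity on every graph is $\Delta\min\{\log(1/\varepsilon),D\}$ up to logarithmic factors.
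\end{abstract}

\section{Introduction}

Reinforcement learning (RL) seeks a policy that minimizes a long-term loss. This loss, the Q-function, is a fixed point of a Bellman mapping (B-Map), and value iteration (VI) computes it by applying the B-Map repeatedly. In distributed RL (DRL), the data that define the B-Map are held by agents on a graph. Every application of the B-Map then costs communication, and the number of communication rounds becomes the main measure of performance.

The starting point of this paper is the work of Akiyama and Slavakis~\cite{source}, which carries the nonparametric B-Maps of~\cite{akiyama} over to DRL. Their agents represent Q-functions by $D$ features, exchange Q-functions and $D\times D$ covariance matrices, and run $M$ consensus rounds per VI step. Their main theorem gives a consensus rate $\varrho<1$ and the bound
\begin{equation}\label{eq:source}
\limsup_{k\to\infty}\norm{Q^{(n)}[k]-\Qs}\le C\,\frac{M\varrho^M}{1-\beta}
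\end{equation}
on the distance between the estimate of agent $n$ and the fixed point $\Qs$ of the centralized B-Map. It assumes that this B-Map is a Euclidean $\beta$-contraction and that the iterates are bounded. The constant $C$ is not specified.

General fixed-point methods can remove the error floor in~\eqref{eq:source}. Exact linear convergence is available, under various conditions, from distributed Banach--Picard iterations~\cite{andrade}, operator tracking~\cite{dot}, and decentralized methods for variational inequalities~\cite{kovalev}. Study~\cite{shihab} gives round bounds of order $H\log(1/\varepsilon)$, where $H:=1/(1-\beta)$, in a different model in which the states are partitioned among the agents. For the present problem, the strongest bound that appears to follow from known methods is obtained by summing over a spanning tree and running either VI or a cutting-plane method~\cite{hks}. On a graph of diameter $\Delta$, relative accuracy $\varepsilon$ then costs
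\begin{equation}\label{eq:baseline}
O\bigl(\Delta\min\{H\log(1/\varepsilon),\,D\log(H/\varepsilon)\}\bigr)\quad\text{rounds.}
\end{equation}
All of these rates are linear.

Faster rates are associated with policy iteration, whose least-squares form~\cite{lspi} fits the present B-Map. Policy iteration is a semismooth Newton method~\cite{gargiani}, and it terminates once the iterate is close enough to the fixed point. The required distance, however, is governed by the smallest relative action gap $\gamma$, so that essentially $\log(1/\varepsilon)$ in~\eqref{eq:baseline} is only exchanged for $\log(1/\gamma)$. The gap-free bound of Ye~\cite{ye} concerns tabular problems and grows linearly with the number of state-action pairs. It also relies on the order-preserving property of the classical B-Map, which the nonparametric one lacks.

This paper offers the following contributions.

\begin{contributions}\mbox{}
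\begin{enumerate}[label=\textbf{(\arabic*)}]
\item \textbf{(Beyond linear rates)} The factor $\log(1/\varepsilon)$ in~\eqref{eq:baseline} is replaced by $D\lambda^6$, where $\lambda$ is logarithmic in the number of samples and in $H$, and doubly logarithmic in $1/\max\{\varepsilon,\gamma\}$ (Theorem~\ref{thm:main}). There is no error floor, boundedness of the iterates is not assumed, and the contraction may hold in any norm.
\item \textbf{(Exactness for arbitrary gaps)} A variant returns $\Qs$ itself after a number of rounds that is independent of $\gamma$ and polylogarithmic in the number of samples per agent (Theorem~\ref{thm:vote}).
\item \textbf{(Optimality)} For fixed $\beta\ge1/2$, the round count of Theorem~\ref{thm:main} is optimal up to logarithmic factors on every graph, among all randomized algorithms with messages of polynomial length (Theorem~\ref{thm:lower}).
\end{enumerate}
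\end{contributions}

Several ingredients are borrowed. Discarding actions by means of error bounds goes back to~\cite{macqueen}, and locating a solution by pruning hyperplanes to~\cite{megiddo}. Leverage scores with respect to nested uniform samples come from~\cite{cohen} and were used for distributed regression in~\cite{vww}. Log-determinant potentials for such scores appear in~\cite{online}. The new elements are a sampling rule that accepts a very large, controlled distortion in exchange for a potential whose range does not depend on the conditioning of the data, and a sequence of such rules in which each distortion is repaired by the rules that follow.

Section~\ref{sec:drl} describes the setting and Section~\ref{sec:bmap} the centralized B-Map. Section~\ref{sec:algo} presents the algorithm and its performance analysis, and Section~\ref{sec:lower} the lower bound. All proofs are in the appendix.

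\section{Distributed Reinforcement Learning}\label{sec:drl}

\subsection{Preliminaries and notation}

Agents $1,\dots,N$, with $N\ge2$, occupy the nodes of a graph $\mathcal{G}$. They share a state space, a finite ordered action set $\mathcal{A}$, a one-step loss $g$, a discount factor $\alpha>0$, and a feature mapping $\varphi$ from state-action pairs to $\R^D$. A Q-function is a vector $Q\in\R^D$, with value $\varphi(\bs,a)\tp Q$ at $(\bs,a)$. The Euclidean and spectral norms are denoted by $\norm{\cdot}$, and the positive-semidefinite order by $\preceq$. All constants hidden in $O(\cdot)$ are absolute.

Agent $n$ holds the transitions $(\bs_i,a_i,g_i,\bs_i')$, $i\in\mathcal{I}_n$, of a trajectory. The sets $\mathcal{I}_n$ are disjoint, their union is $\mathcal{I}$, and $\Nav:=|\mathcal{I}|$. Write $\varphi_i:=\varphi(\bs_i,a_i)$ and $\varphi'_{ia}:=\varphi(\bs_i',a)$.

\subsection{Assumptions on the network and the data}

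\begin{assumptions}\label{ass:setting}\mbox{}
\begin{enumerate}
\item \textbf{(Graph)} $\mathcal{G}$ is undirected and connected, with diameter $\Delta$.
\item \textbf{(Data)} All $\varphi_i$ and $\varphi'_{ia}$ have norm at most $\sqrt2$, as is true of the random Fourier features used in~\cite{source}. The data are otherwise arbitrary.
\item \textbf{(Messages)} In one round, an agent may send to each neighbor one vector in $\R^D$ or one $D\times D$ matrix. As in~\cite{source}, local arithmetic is exact.
\end{enumerate}
\end{assumptions}

The only communication primitive used below is the \textit{network sum,} in which every agent contributes a vector or a matrix and all agents learn the total. Adding along a breadth-first spanning tree and broadcasting the result takes at most $2\Delta$ rounds, and the tree is built once in $O(\Delta)$ rounds~\cite{peleg}. No node gathers the data. Since network sums are exact, all agents hold identical iterates, and the consensus errors bounded in~\cite{source} vanish.

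\section{The Centralized Bellman Mapping}\label{sec:bmap}

Let $\mathbf{\Phi}$ be the matrix with columns $\varphi_i$, and let $\sigma>0$. The centralized B-Map of~\cite{source} is
\begin{equation}\label{eq:bmap}
\Ts(Q):=\mathbf{\Psi}\,\bigl[g_i+\alpha\min_{a\in\mathcal{A}}Q\tp\varphi'_{ia}\bigr]_{i\in\mathcal{I}},\qquad
\mathbf{\Psi}:=(\mathbf{\Phi}\mathbf{\Phi}\tp+\sigma\mathbf{I})^{-1}\mathbf{\Phi}.
\end{equation}
Once $\mathbf{\Phi}\mathbf{\Phi}\tp$ is known, one evaluation of $\Ts$ costs one network sum.

A \textit{policy} $\mu\in\mathcal{A}^{\mathcal{I}}$ assigns an action to every next state $\bs_i'$. With $\mathbf{g}:=[g_i]_{i\in\mathcal{I}}$, it defines the affine mapping
\[
T_\mu(Q):=\mathbf{\Psi}\mathbf{g}+\bJ_\mu Q,\qquad
\bJ_\mu:=\alpha(\mathbf{\Phi}\mathbf{\Phi}\tp+\sigma\mathbf{I})^{-1}\sum_{i\in\mathcal{I}}\varphi_i(\varphi'_{i\mu_i})\tp .
\]
Thus $T_\mu$ is obtained from one network sum of cross-covariance matrices. The \textit{greedy policy} at $X\in\R^D$ chooses $\mu_i$ to minimize $X\tp\varphi'_{ia}$, with ties resolved in favor of the lexicographically smallest vector $\varphi'_{ia}$.

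A \textit{comparison} is a triple $e=(i,a,a')$ with $a<a'$. It belongs to the agent that holds sample $i$, and its vector is $\bb_e:=\varphi'_{ia}-\varphi'_{ia'}$. For a set $\cX$ of comparisons, let
\[
\bS(\cX):=\sum_{e\in\cX}\bb_e\bb_e\tp,\qquad \norm{Z}_{\cX}:=(Z\tp\bS(\cX)Z)^{1/2}.
\]
When $\Ts$ has a unique fixed point $\Qs$, the \textit{margin} of $e$ is $d_e:=|\bb_e\tp\Qs|$. The \textit{relative action gap} is $\gamma:=\min\{d_e/\norm{\Qs}: d_e>0\}$, with $\gamma:=1$ if no margin is positive. Exact ties are allowed. Neither the margins nor $\gamma$ are known to the agents.

\section{Distributed Value Iteration with Jumps}\label{sec:algo}

\subsection{Challenges in surpassing the linear rate}

The algorithm has a single design parameter, an integer $\lambda\ge7$. Define
\begin{equation}\label{eq:radius}
\Gamma:=2^\lambda,\qquad r(Q):=\Gamma\norm{Q-\Ts(Q)},\qquad \cU(Q):=\{e: |\bb_e\tp Q|\le6r(Q)\}.
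\end{equation}
For $\lambda$ large enough, the ball $\mathcal{B}(Q)$ with center $Q$ and radius $r(Q)$ contains $\Qs$. The outcome at $\Qs$ of every comparison outside $\cU(Q)$ is then known. Those in $\cU(Q)$ are called \textit{undecided.} If their outcomes could be predicted, one policy evaluation would yield $\Qs$. Two issues arise.

\begin{challenges}\mbox{}
\begin{enumerate}
\item \textbf{(Margins at all scales)} The margins may occupy as many scales as there are samples, so the comparisons cannot be decided one scale at a time.
\item \textbf{(Ill conditioning)} Each undecided comparison supplies an approximate equation $\bb_e\tp\Qs\approx0$, and a few such equations could predict the others. These equations, however, may be arbitrarily ill conditioned, even when $\beta$ is small.
\end{enumerate}
\end{challenges}

\subsection{Selecting comparisons}

For $j=0,\dots,\lambda$, let
\[
\kappa_j:=\Gamma^{2^j},\qquad \rho_j:=\kappa_j^{-3\lambda},\qquad \bA_j(\cX):=\rho_j^4\,\mathbf{I}+\bS(\cX),
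\]
and notice that $\rho_{j+1}=\rho_j^2$. The \textit{level-$j$ selection} from a set $\cU$ of comparisons works as follows. Every comparison receives a fresh, independent random height $\eta_e\in\{0,1,\dots\}$ with $\Pr[\eta_e\ge l]=2^{-l}$. For any set $\cX$, write $\cX_l:=\{e\in\cX:\eta_e\ge l\}$. The selected set is
\begin{equation}\label{eq:select}
\cV:=\cU_{2\lambda}\cup\bigcup_{l=1}^{2\lambda}\bigl\{e\in\cU:\ \eta_e=l-1,\ \bb_e\tp\bA_j(\cU_l)^{-1}\bb_e>\kappa_j\bigr\}.
\end{equation}
After the $2\lambda$ network sums $\bS(\cU_l)$, every agent knows which of its own comparisons are selected. One more network sum gives $\bS(\cV)$.

\subsection{Jumps and refinement}

A \textit{level-$j$ jump} from $Q$ consists of four steps.
\begin{enumerate}[label=\arabic*)]
\item Draw a level-$j$ selection $\cV$ from $\cU(Q)$.
\item Let $X$ be the minimizer of $\norm{\cdot}_{\cV}$ over $\mathcal{B}(Q)$ that is closest to $Q$.
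\item Let $\mu$ be the greedy policy at $X$, and solve the linear system $Y=T_\mu(Y)$.
\item Replace $Q$ by $Y$ if $r(Y)\le r(Q)/3$. Otherwise keep $Q$.
\end{enumerate}
A jump costs $2\lambda+3$ network sums. Its local work is matrix algebra and one convex quadratic minimization over a ball.

A \textit{refinement} replaces $Q$ by a point $Q'$ with $r(Q')\le\rho_0r(Q)$. It is carried out by running plain VI from $Q$ until this inequality holds. Optionally, the classical centroid method, recalled in the proof of Lemma~\ref{lem:basic}, runs alongside VI, and the first point that passes the test is taken.

\subsection{The proposed algorithm}

\begin{algo}[Distributed VI with jumps]\label{algo}\mbox{}
\begin{enumerate}[label=\arabic*:]
\item Compute $\mathbf{\Phi}\mathbf{\Phi}\tp$ and $\mathbf{\Phi}\mathbf{g}$ by network sums. Set $Q[0]:=0$.
\item For $k=0,1,\dots$, perform the following \textit{sweep.} Starting from $Q[k]$, make one jump at each of the levels $\lambda-1,\lambda-2,\dots,0$, in this order, and then one refinement. Call the result $Q[k+1]$.
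\end{enumerate}
\end{algo}

The order of the levels matters. A level-$j$ jump either shrinks the radius by the factor $\rho_j$, or brings it to within a factor $1/\rho_j$ of the largest selected margin. Unless they decide selected comparisons of their own, the lower levels and the refinement together supply the missing factor $\rho_j$. Each sweep therefore either gains the very small factor $\rho_\lambda$ or decides a selected comparison. A potential function shows that the latter is unlikely to happen many times.

\subsection{Performance analysis of Algorithm~\ref{algo}}

\begin{assumptions}\label{ass:perf}\mbox{}
\begin{enumerate}
\item \textbf{(Contraction)} $\Ts$ is a $\beta$-contraction, $\beta\in(0,1)$, in some norm $\norm{\cdot}_\diamond$, scaled so that $\norm{Z}\le\norm{Z}_\diamond\le\chi\norm{Z}$ for all $Z$.
\item \textbf{(Design parameter)} With $H:=1/(1-\beta)$,
\[
\lambda\ge\lambda_0:=\bigl\lceil\log_2\max\{128,\ \chi H,\ \alpha/\sqrt\sigma,\ \Nav|\mathcal{A}|^2\}\bigr\rceil .
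\]
\end{enumerate}
\end{assumptions}

The contraction assumption of~\cite{source} is the case $\chi=1$. The general case also covers the sup-norm and covariance-weighted norms, and the agents need not know the norm. Set $h:=\min\{H,D\}$ if $\chi=1$ and the centroid method is enabled, and $h:=H$ otherwise.

The following theorem is the main result. Part (ii) shows that the linear rate is retained from the first sweep. Part (iii) is the counterpart of~\eqref{eq:source}: the error is doubly exponentially small in the design parameter, while the \textit{total} number of rounds is polynomial in it.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:setting} and~\ref{ass:perf}, all agents hold the same iterates $Q[k]$, and the following hold.
\begin{enumerate}
\item Every sweep takes $O(\Delta h\lambda^2)$ rounds.
\item For every $k\ge1$ and every outcome of the random heights, $\norm{Q[k]-\Qs}\le2^{-2\lambda^2k}\norm{\Qs}$.
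\item For every $k\ge404D\lambda^4$, with probability at least $1-\exp(-k/8)$,
\[
\norm{Q[k]-\Qs}\le2^{-2^\lambda}\norm{\Qs}.
\]
If $2^{-2^\lambda}\le\gamma$, then $Q[k]=\Qs$ with at least the same probability.
\item Suppose that $\alpha$, $\sigma$, the losses $g_i$ and all feature entries are integer multiples of $2^{-B}$ of magnitude at most $2^B$, for an integer $B\ge1$. Then some $\lambda=O(\lambda_0+\log(DB))$ guarantees $2^{-2^\lambda}\le\gamma$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

For $\varepsilon\in(0,1/2)$, choose $\lambda:=\max\{\lambda_0,\lceil\log_2\log_2(1/\varepsilon)\rceil\}$. With probability at least $1-\exp(-50D\lambda^4)$, relative accuracy $\varepsilon$ is then reached within
\begin{equation}\label{eq:total}
O\bigl(\Delta h\min\{\log(1/\varepsilon)+\lambda^2,\ D\lambda^6\}\bigr)\quad\text{rounds.}
\end{equation}
The agents can certify the accuracy reached, because $\norm{Q-\Qs}\le r(Q)$.

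Even the double logarithm can be removed, at the price of a factor $N$ and of local computations that are exponential in $D$. The idea is to predict the undecided comparisons by majority, as in the halving algorithm of online learning~\cite{littlestone}.

Each $X\in\R^D$ defines a \textit{pattern} on the comparisons of agent $n$. At $e=(i,a,a')$, the pattern prefers $a'$ if $\bb_e\tp X>0$, and $a$ otherwise. Given the current $Q$, the agent \textit{retains} the distinct patterns that agree with that of $Q$ outside $\cU(Q)$. An action is \textit{alive} at sample $i$ if, under the pattern of $Q$, it loses no comparison outside $\cU(Q)$. A \textit{voting sweep} is as follows.
\begin{enumerate}[label=\arabic*)]
\item Draw a level-$0$ selection $\cV$ from $\cU(Q)$.
\item At each sample $i$, hold a contest between every two alive actions. The winner is an action preferred by at least half of the owner's retained patterns. Let $\mu_i$ be an alive action with the most wins.
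\item Let $Y$ be the least-norm minimizer of $X\mapsto\norm{X-T_\mu(X)}^2+\norm{X}_{\cV}^2$.
\item Replace $Q$ by $Y$ if $r(Y)\le r(Q)/3$. In either case, finish with one refinement.
\end{enumerate}

\begin{thm}\label{thm:vote}
Under Assumptions~\ref{ass:setting} and~\ref{ass:perf}, run Algorithm~\ref{algo} with voting sweeps and $\lambda=\lambda_0$. For every $k\ge404D\lambda_0(N+\lambda_0^2)$, with probability at least $1-\exp(-k/8)$, all agents hold $Q[k]=\Qs$. Thus $O(\Delta hD(N+\lambda_0^2)\lambda_0^3)$ rounds suffice, whatever the value of $\gamma$.
\end{thm}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\section{A Lower Bound on Communication}\label{sec:lower}

Bound~\eqref{eq:total} departs from the linear rate only after $\log(1/\varepsilon)$ exceeds $D$, up to logarithmic factors. The next theorem shows that this delay is unavoidable. Since a single real number can encode a whole dataset, messages are now measured in bits. Their content and the local computations are unrestricted.

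\begin{thm}\label{thm:lower}
There are absolute constants $c_1,c_2>0$ with the following property. Let $\mathcal{G}$ be any connected graph with $N\ge2$ nodes and diameter $\Delta$, let $D,W$ be positive integers, and let $\varepsilon\in[0,1)$. Consider a randomized algorithm that sends $W$ bits per link, direction and round, and whose output at each agent is within $\varepsilon\norm{\Qs}$ of $\Qs$ with probability at least $2/3$. In the worst case it needs at least
\[
\Delta\Bigl(c_1\min\Bigl\{D,\ \frac{\log(1/\varepsilon)}{\log(DNW)}\Bigr\}-c_2\Bigr)
\]
rounds. This holds already for instances with $|\mathcal{A}|=2$, $\alpha=\beta=1/2$ and $\sigma=\chi=1$, in which $\Nav$ is polynomial in $DNW$ and the data are as in Theorem~\ref{thm:main}(iv) with $B=O(D\log(DNW))$.
\end{thm}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

Algorithm~\ref{algo} can be run in this model. Indeed, $\Ts(X)=T_\mu(X)$ for the greedy policy $\mu$ at $X$, so every message can be taken to be an unweighted sum of products of data. Such a message has $O(D^2(B+\lambda_0))$ bits. For $W=(DN)^4$ and $D$ large, for example, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the round complexity of the above class is $\Delta\min\{\log(1/\varepsilon),D\}$, up to factors polylogarithmic in $DN$ and an additive term of $\Delta$ times such a factor. This includes the exact case $\varepsilon=0$.

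\section{Conclusions}

The linear rate is not a barrier for distributed VI with nonparametric B-Maps. By exchanging covariance matrices of action-feature differences, together with cross-covariance matrices, the agents reach the centralized fixed point in a number of rounds that is polynomial in $\log\log(1/\varepsilon)$ and polylogarithmic in the number of samples. For fixed $\beta\ge1/2$, this number is optimal up to logarithmic factors.

The results are worst-case guarantees in exact arithmetic. No numerical tests were performed, and neither the constants nor the powers of $\lambda$ were optimized. No formal privacy guarantee is claimed, since a covariance matrix with few summands may reveal them. It remains open whether the factor $h$ in the term $\Delta hD\lambda^6$ is necessary as $\beta\to1$, and whether the factor $N$ in Theorem~\ref{thm:vote} can be removed.

\appendix

There are at most $\Gamma/2$ comparisons, and $\norm{\bb_e}\le\sqrt8<3$. The singular values of $\mathbf{\Psi}$ have the form $t/(t^2+\sigma)\le1/(2\sqrt\sigma)$, so that
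\begin{equation}\label{eq:psi}
\alpha\norm{\mathbf{\Psi}}\le\Gamma/2 .
\end{equation}
The first lemma collects the consequences of contraction.

\begin{lemma}\label{lem:basic}\mbox{}
\begin{enumerate}
\item $\norm{Q-\Qs}\le r(Q)\le2\Gamma^2\norm{Q-\Qs}$ for all $Q$.
\item If $\mu$ is the greedy policy at some point, then $\norm{Z}\le\Gamma\norm{Z-\bJ_\mu Z}$ for all $Z$. In particular, jumps are well defined.
\item If $e\in\cU(Q)$, then $d_e\le9r(Q)$. If $e\notin\cU(Q)$, then $X\mapsto\bb_e\tp X$ has a constant nonzero sign on $\mathcal{B}(Q)$.
\item If $r(Q')\le r(Q)/3$, then $\cU(Q')\subset\cU(Q)$. Hence neither $r(Q)$ nor $\cU(Q)$ grows under a jump or a refinement.
\item A refinement takes $O(h\lambda^2)$ evaluations of $\Ts$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) By contraction, $(1-\beta)\norm{Q-\Qs}_\diamond\le\norm{Q-\Ts(Q)}_\diamond\le2\norm{Q-\Qs}_\diamond$. Now use $\chi\le\chi H\le\Gamma$.

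(ii) Let $\mu$ be greedy at $X$, and let $X_t:=X+[t,t^2,\dots,t^D]\tp$. By the tie-breaking rule, for all small $t>0$, $X_t\tp\varphi'_{ia}>X_t\tp\varphi'_{i\mu_i}$ whenever $\varphi'_{ia}\ne\varphi'_{i\mu_i}$. Hence $\Ts=T_\mu$ on a neighborhood of $X_t$, which gives $\norm{\bJ_\mu Z}_\diamond\le\beta\norm{Z}_\diamond$ for all $Z$. Therefore $\norm{Z}\le H\norm{Z-\bJ_\mu Z}_\diamond\le\Gamma\norm{Z-\bJ_\mu Z}$.

(iii) On $\mathcal{B}(Q)$, which contains $\Qs$, the value $\bb_e\tp X$ differs from $\bb_e\tp Q$ by at most $3r(Q)$.

(iv) By (i), $\norm{Q-Q'}\le r(Q)+r(Q')$. For $e\in\cU(Q')$, it follows that $|\bb_e\tp Q|\le9r(Q')+3r(Q)\le6r(Q)$.

(v) After $t$ steps of VI the radius is at most $\chi\beta^tr(Q)$, so $\lceil H\ln(\chi/\rho_0)\rceil=O(H\lambda^2)$ steps suffice.

Let now $\chi=1$ and $r(Q)>0$. The centroid method starts from the ball with center $Q$ and radius $2r(Q)$. It evaluates $F:=X-\Ts(X)$ at the centroid $X$ of the current body. Unless $r(X)\le\rho_0r(Q)$, it intersects the body with the halfspace $\{X':F\tp(X'-X)\le0\}$. Expanding $\norm{X-F-\Qs}^2\le\norm{X-\Qs}^2$ gives $F\tp(X-\Qs)\ge\norm{F}^2/2$. Each halfspace therefore contains the ball with center $\Qs$ and radius $\rho_0r(Q)/(2\Gamma)<\norm{F}/2$, and so does the initial body. By Gr\"unbaum's theorem~\cite{grunbaum}, a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-\exp(-1)$ of its volume. The number of cuts is thus $O(D\ln(4\Gamma/\rho_0))=O(D\lambda^2)$.
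\end{IEEEproof}

The next lemma gives the two properties of the selection. For a set $\cX$ of comparisons, define the potential
\[
f_j(\cX):=\sum_{l=1}^{2\lambda}\mathbb{E}\log_{\kappa_j}\det\bigl(\rho_j^{-4}\bA_j(\cX_l)\bigr),
\]
where the expectation is over the heights. This is a deterministic function of $\cX$, nondecreasing under inclusion.

\begin{lemma}\label{lem:select}
Let $\cV$ be a level-$j$ selection from a fixed set $\cU$, and let $p_e:=\Pr[e\in\cV]$.
\begin{enumerate}
\item For all heights and all $Z$, $\norm{Z}_{\cU}\le\kappa_j^{2\lambda}(\norm{Z}_{\cV}+\rho_j^2\norm{Z})$.
\item $0\le f_j(\cU)\le25D\lambda^2$.
\item If $\mathcal{R}\subset\cU$ and $\sum_{e\in\mathcal{R}}p_e\ge1/(2\lambda)$, then $f_j(\cU)-f_j(\cU\setminus\mathcal{R})\ge1/(4\lambda)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The index $j$ is omitted.

(i) Let $1\le l\le2\lambda$. An unselected $e\in\cU$ of height $l-1$ satisfies $\bb_e\bb_e\tp\preceq\kappa\bA(\cU_l)$. Hence
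\[
\bA(\cU_{l-1})\preceq(1+\kappa\Gamma/2)\bA(\cU_l)+\bA(\cV).
\]
Moreover, $\bA(\cU_{2\lambda})\preceq\bA(\cV)$ and $2+\kappa\Gamma/2\le\kappa^2$. Downward induction gives $\bA(\cU_l)\preceq\kappa^{2(2\lambda-l)}\bA(\cV)$. The case $l=0$ yields the claim.

(ii) Since $\norm{\bS(\cU)}\le4\Gamma$, every eigenvalue of $\rho^{-4}\bA(\cU_l)$ lies between $1$ and $1+4\Gamma\kappa^{12\lambda}\le\kappa^{12\lambda+2}$. Thus $0\le f(\cU)\le2\lambda D(12\lambda+2)\le25D\lambda^2$.

(iii) Let $q_{el}:=\Pr[\bb_e\tp\bA(\cU_l\setminus\{e\})^{-1}\bb_e>\kappa]$. The event in this definition is independent of $\eta_e$, and $\Pr[\eta_e=l-1]=2^{-l}$. By~\eqref{eq:select},
\[
p_e=\Gamma^{-2}+\sum_{l=1}^{2\lambda}2^{-l}q_{el}.
\]
For $e\in\cX\subset\cU$, the matrix determinant lemma and $\Pr[\eta_e\ge l]=2^{-l}$ give
\[
f(\cX)-f(\cX\setminus\{e\})
=\sum_{l=1}^{2\lambda}2^{-l}\,\mathbb{E}\log_\kappa\bigl(1+\bb_e\tp\bA(\cX_l\setminus\{e\})^{-1}\bb_e\bigr)
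\ge\sum_{l=1}^{2\lambda}2^{-l}q_{el}=p_e-\Gamma^{-2},
\]
where the inequality uses $\bA(\cX_l\setminus\{e\})\preceq\bA(\cU_l\setminus\{e\})$. Removing the elements of $\mathcal{R}$ one at a time therefore lowers $f$ by at least $1/(2\lambda)-1/(2\Gamma)\ge1/(4\lambda)$.
\end{IEEEproof}

For a selection $\cV$, let $s(\cV):=\max_{e\in\cV}d_e$, with $s(\emptyset):=0$.

\begin{lemma}\label{lem:jump}
A level-$j$ jump from $Q$, with selection $\cV$, ends at a point $Q^+$ with
\[
r(Q^+)\le\tfrac1{10}\max\{s(\cV)/\rho_j,\ \rho_jr(Q)\}.
\]
If all comparisons in $\cU(Q)$ have zero margin, then $Q^+=\Qs$.
\end{lemma}

\begin{IEEEproof}
Let $X,\mu,Y$ be as in the jump, and write $\cU:=\cU(Q)$, $s:=s(\cV)$ and $Z:=X-\Qs$. Since $\Qs\in\mathcal{B}(Q)$, the choice of $X$ gives $\norm{X}_{\cV}\le\norm{\Qs}_{\cV}\le\sqrt\Gamma s$. Hence $\norm{Z}_{\cV}\le2\sqrt\Gamma s$ and $\norm{Z}\le2r(Q)$. By Lemma~\ref{lem:select}(i),
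\begin{equation}\label{eq:predict}
\norm{Z}_{\cU}\le4\sqrt\Gamma\,\kappa_j^{2\lambda}\max\{s,\rho_j^2r(Q)\}.
\end{equation}

Let $\nu$ be the greedy policy at $\Qs$, and set $\delta_i:=\Qs\tp(\varphi'_{i\mu_i}-\varphi'_{i\nu_i})\ge0$. Then
\begin{equation}\label{eq:defect}
T_\mu(\Qs)-\Qs=\alpha\mathbf{\Psi}\,[\delta_i]_{i\in\mathcal{I}}.
\end{equation}
Suppose that $\delta_i>0$, and let $e$ be the comparison of $\mu_i$ and $\nu_i$ at sample $i$. The linear form defining $\delta_i$ is positive at $\Qs$ and nonpositive at $X$. Therefore $e\in\cU$ by Lemma~\ref{lem:basic}(iii), and $\delta_i=d_e\le|\bb_e\tp Z|$. Different samples give different comparisons, so $\sum_i\delta_i^2\le\norm{Z}_{\cU}^2$.

Since $(\mathbf{I}-\bJ_\mu)(Y-\Qs)=T_\mu(\Qs)-\Qs$, Lemma~\ref{lem:basic}(i),(ii) and~\eqref{eq:psi} give $r(Y)\le\Gamma^4\norm{Z}_{\cU}$. Whether or not $Y$ is accepted, $r(Q^+)\le3r(Y)$. The first claim now follows from~\eqref{eq:predict} and $120\,\Gamma^{9/2}\le\Gamma^7\le\kappa_j^\lambda$. If all margins in $\cU$ vanish, then all $\delta_i$ vanish, and $Q^+=Y=\Qs$.
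\end{IEEEproof}

Call a sweep \textit{deep} if its final radius $\rend$ is at most $\rho_\lambda$ times its initial radius.

\begin{lemma}\label{lem:sweep}
If a sweep is not deep, then one of its selections satisfies $s(\cV)>9\rend$.
\end{lemma}

\begin{IEEEproof}
Suppose that every selection satisfies $s(\cV)\le9\rend$. It will be shown that the sweep is deep. This is clear if $\rend=0$, so let $\rend>0$. Let $r_\lambda$ be the initial radius and, for $j<\lambda$, let $r_j$ be the radius after the level-$j$ jump. The claim is that
\[
\rend\le\rho_jr_j,\qquad j=0,\dots,\lambda .
\]
For $j=0$ this is the guarantee of the refinement. Suppose that it holds for some $j<\lambda$, and let $\cV$ be the level-$j$ selection. Then $r_j\ge\rend/\rho_j>s(\cV)/(10\rho_j)$. Lemma~\ref{lem:jump} thus forces $r_j\le\rho_jr_{j+1}$, and so $\rend\le\rho_j^2r_{j+1}=\rho_{j+1}r_{j+1}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
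A sweep uses $\lambda(2\lambda+3)+O(h\lambda^2)$ network sums, which proves (i). By Lemma~\ref{lem:basic}, $r(Q[k])\le\rho_0^kr(0)\le2^{1+2\lambda-3\lambda^2k}\norm{\Qs}$, which proves (ii).

For (iii), condition on everything that precedes a given selection. The set $\cU$ and the probabilities $p_e$ are then fixed. Let
\[
\mathcal{P}:=\Bigl\{e\in\cU:\ \sum\nolimits_{e'\in\cU:\,d_{e'}\ge d_e}p_{e'}<\tfrac1{2\lambda}\Bigr\}.
\]
Applying the defining inequality to an element of $\mathcal{P}$ with the smallest margin shows that $\sum_{e\in\mathcal{P}}p_e<1/(2\lambda)$. Call the selection \textit{lucky} if $\cV\cap\mathcal{P}=\emptyset$, and call a sweep lucky if all of its selections are. By the union bound, every sweep is lucky with conditional probability at least $1/2$ given the past. The number of lucky sweeps among the first $k$ therefore stochastically dominates a binomial variable with parameters $k$ and $1/2$. By Hoeffding's inequality,
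\begin{equation}\label{eq:lucky}
\Pr[\text{at least $k/4$ of the first $k$ sweeps are lucky}]\ge1-\exp(-k/8).
\end{equation}

Consider a lucky level-$j$ selection from $\cU$ with $s(\cV)>9\rend$, and let $\mathcal{R}:=\{e\in\cU:d_e\ge s(\cV)\}$. A selected comparison of margin $s(\cV)$ lies outside $\mathcal{P}$, so $\sum_{e\in\mathcal{R}}p_e\ge1/(2\lambda)$. By Lemma~\ref{lem:basic}(iii),(iv), the undecided set at the end of the sweep is contained in $\cU\setminus\mathcal{R}$. Lemma~\ref{lem:select}(iii) now yields the implication
\begin{equation}\label{eq:drop}
\cV\text{ is lucky and }s(\cV)>9\rend\ \Longrightarrow\ f_j(\cU(Q))\text{ falls by at least }\tfrac1{4\lambda}\text{ during the sweep}.
\end{equation}
None of the $\lambda$ nonnegative quantities $f_j(\cU(Q))$, $0\le j<\lambda$, ever increases, and their sum is at most $25D\lambda^3$. By Lemma~\ref{lem:sweep} and~\eqref{eq:drop}, at most $100D\lambda^4$ sweeps of the entire run are lucky without being deep.

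For $k\ge404D\lambda^4$, the event in~\eqref{eq:lucky} thus implies that at least two of the first $k$ sweeps are deep. Since $\rho_\lambda=2^{-3\lambda^2\Gamma}$, from the end of the first deep sweep onward
\[
9r(Q)\le18\Gamma^2\rho_\lambda\norm{\Qs}\le\tfrac12\,2^{-\Gamma}\norm{\Qs}.
\]
This proves the error bound. If $2^{-\Gamma}\le\gamma$, then by Lemma~\ref{lem:basic}(iii) no comparison with a positive margin remains undecided. By Lemma~\ref{lem:jump}, the next jump lands on $\Qs$, and the iterate stays there.

For (iv), let $\nu$ be greedy at $\Qs$. Then $\Qs$ solves
\[
\Bigl(\mathbf{\Phi}\mathbf{\Phi}\tp+\sigma\mathbf{I}-\alpha\sum\nolimits_i\varphi_i(\varphi'_{i\nu_i})\tp\Bigr)\Qs=\mathbf{\Phi}\mathbf{g},
\]
whose matrix is invertible by Lemma~\ref{lem:basic}(ii). After multiplication by $2^{3B}$, the system has integer entries of magnitude at most $E=2^{O(B+\lambda_0)}$. By Cramer's rule, the entries of $\Qs$ are fractions with a common denominator, and all numerators and this denominator have magnitude at most $(DE)^D$. Hence $\norm{\Qs}\le\sqrt D(DE)^D$, and every positive margin is at least $2^{-B}(DE)^{-D}$. Thus $\log_2(1/\gamma)\le O(D(B+\lambda_0+\log D))$, and the claim follows.
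\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:vote}]
By Lemma~\ref{lem:basic}(iv), $\cU(Q)$ does not grow under voting sweeps either. By Lemma~\ref{lem:basic}(iii), outside $\cU(Q)$ the patterns of $Q$ and $\Qs$ agree and involve no ties. Consequently, every agent always retains the pattern of $\Qs$, the retained sets only shrink, and the actions of the greedy policy $\nu$ at $\Qs$ are always alive. Homogeneous halfspaces in $\R^D$ have VC dimension $D$, so by Sauer's lemma~\cite{sauer} each agent has at most $(\Gamma/2+1)^D\le2^{\lambda D}$ patterns.

Consider a voting sweep from $Q$. Write $\cU:=\cU(Q)$ and $s:=s(\cV)$, define $\delta_i$ as in~\eqref{eq:defect}, and let $\delta:=\max_i\delta_i$. Set
\[
Z:=Y-\Qs,\qquad \omega^2:=\norm{Z-\bJ_\mu Z}^2+\norm{Z}_{\cV}^2 .
\]
The least-squares objective at $\Qs$ equals its minimum plus $\omega^2$. By~\eqref{eq:psi} and~\eqref{eq:defect}, therefore,
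\[
\omega^2\le\tfrac14\Gamma^3\delta^2+\tfrac12\Gamma s^2\le\Gamma^3\max\{\delta,s\}^2 .
\]
Both $\mu_i$ and $\nu_i$ are alive, so if they differ, their comparison lies in $\cU$. Hence $\norm{(\bJ_\mu-\bJ_\nu)Z}\le\frac12\Gamma\norm{Z}_{\cU}$. Lemma~\ref{lem:basic}(ii), applied to $\nu$, and Lemma~\ref{lem:select}(i) give
\[
\norm{Z}\le\Gamma\omega+\tfrac12\Gamma^{2\lambda+2}\bigl(\omega+\Gamma^{-6\lambda}\norm{Z}\bigr),
\]
so that $\norm{Z}\le2\Gamma^{2\lambda+2}\omega$. Since $\lambda\ge7$,
\[
\rend\le3\rho_0r(Y)\le12\,\Gamma^{11/2-\lambda}\max\{\delta,s\}\le\tfrac1{100}\max\{\delta,s\}.
\]

Suppose that the sweep is lucky and that $\rend>0$. There are two cases.

If $s\ge\delta$, then $s>9\rend$. By~\eqref{eq:drop} and Lemma~\ref{lem:select}(ii), this case occurs at most $100D\lambda^3$ times.

If $\delta>s$, choose $i$ with $\delta_i=\delta$. Then $\mu_i$ either beats $\nu_i$ or beats an action that beats $\nu_i$. Otherwise $\nu_i$ would beat $\mu_i$ and every action that $\mu_i$ beats, and would have more wins (this is Landau's observation on tournaments~\cite{landau}). In one of these at most two contests, the value of the winner under $\Qs$ exceeds that of the loser by at least $\delta/2>9\rend$. By the end of the sweep, this comparison is decided against the winner, and its owner discards at least half of its retained patterns. This case occurs at most $ND\lambda$ times.

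Hence at most $100D\lambda^3+ND\lambda<k/4$ lucky sweeps end with $\rend>0$, and~\eqref{eq:lucky} gives the claim. A voting sweep costs $O(h\lambda^2)$ network sums, which yields the round count.
\end{IEEEproof}

The lower bound uses pointer chasing~\cite{nw}, which was employed for round lower bounds on networks in~\cite{nanongkai}. Alice and Bob hold functions $\pi_A$ and $\pi_B$ from $\{1,\dots,P\}$ to itself. Let $\pi_j$ be $\pi_A$ for odd $j$ and $\pi_B$ for even $j$, and let $w_0:=1$ and $w_j:=\pi_j(w_{j-1})$. The following is~\cite[Thm.~1.2]{myz}: \textit{a deterministic protocol with $m-1$ rounds, in which Alice speaks first, that outputs the parity of $w_m$ with probability at least $2/3$ on uniformly random inputs must communicate $\Omega(P/m+m)$ bits.} A round here is a single message. By fixing the coins, the same bound holds for public-coin protocols.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
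Let $P$ be the smallest power of two with $P\ge C(DN)^2W$, where $C$ is a large absolute constant, and let $\zeta:=P^{-5}$. Let $m$ be the largest integer with $m\le D-1$ and $\zeta^m\ge5\varepsilon$. Since $\log P=O(\log(DNW))$, it suffices to show, for $m\ge4$, that more than $\Delta(\lfloor m/2\rfloor-1)$ rounds are needed.

\textit{The instance.} Take the state space $\R^D$ with standard basis $\bu_0,\dots,\bu_{D-1}$, and let $\mathcal{A}:=\{0,1\}$, $\varphi(\bs,a):=a\bs$, $g(\bs,a):=2a\,\bu_0\tp\bs$, $\alpha:=1/2$ and $\sigma:=1$. Transitions with action $0$ do not contribute to~\eqref{eq:bmap}. They can therefore be inserted to join any list of transitions into a trajectory.

Set $\pi_j(0):=\pi_j(-1):=0$. For $1\le j\le m$ and $0\le v<P$, let $c_{jv}:=\pi_j(v+1)-2\pi_j(v)+\pi_j(v-1)$. Then $|c_{jv}|\le2P$, and summing second differences gives
\begin{equation}\label{eq:interp}
\sum_{v=0}^{P-1}c_{jv}\max\{0,w-v\}=\pi_j(w),\qquad w\in\{1,\dots,P\}.
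\end{equation}
For each pair $(j,v)$, create a transition with action $1$ from
\[
\bs:=-\operatorname{sgn}(c_{jv})\,\bu_j\quad\text{to}\quad
\bs':=-2(P+1)\zeta\,|c_{jv}|\,(\bu_{j-1}-v\zeta^{j-1}\bu_0),
\]
where $\operatorname{sgn}(0):=1$. Notice that $\norm{\bs'}\le4(P+1)P^2\zeta\le1$. Fix nodes $n_A$ and $n_B$ at distance $\Delta$. Node $n_A$ holds the transitions with odd $j$, and one further transition with action $1$ from $\bu_0$ to $\mathbf{0}$. Node $n_B$ holds those with even $j$. Every other node holds one transition from $\mathbf{0}$ to $\mathbf{0}$. There are $O(DP+N)$ samples, and all numbers are integer multiples of $\zeta^m$.

The matrix $\mathbf{\Phi}\mathbf{\Phi}\tp$ is diagonal, with entry $1$ at coordinate $0$ and $P$ at coordinates $1,\dots,m$. With subscripts denoting coordinates, \eqref{eq:bmap} becomes
\[
\Ts(Q)_0=1,\qquad
\Ts(Q)_j=\zeta\sum_{v=0}^{P-1}c_{jv}\max\{0,\,Q_{j-1}-v\zeta^{j-1}Q_0\},\quad1\le j\le m,
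\]
and the remaining coordinates vanish. Each of the $mP$ summands is $2P^2\zeta$-Lipschitz, so $\Ts$ has Euclidean Lipschitz constant at most $2mP^3\zeta\le1/2$. By~\eqref{eq:interp} and induction, coordinate $j\le m$ of $\Qs$ equals $\zeta^jw_j$. In particular $\norm{\Qs}\le2$, and an output with error at most $2\varepsilon<\zeta^m/2$ determines $w_m$.

\textit{The simulation.} Suppose that $\Delta(\lfloor m/2\rfloor-1)$ rounds suffice, and divide them into blocks of $\Delta$ rounds. Make all coins public. Alice knows the data of every node except $n_B$, and Bob those of every node except $n_A$.

Assume that both players know all messages sent before a given block. The messages of $n_B$ in this block cannot affect $n_A$ before the end of the block, so Alice can compute all messages that $n_A$ sends in it. Likewise, Bob can compute those of $n_B$. Alice sends hers and Bob replies with his, after which both can reconstruct every message of the block. After the last block, Alice computes the output of $n_A$ and announces the parity of $w_m$.

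This protocol has at most $m-1$ messages and at most $mN^2W$ bits, and it succeeds with probability at least $2/3$. Since $P/m\ge CmN^2W$, it contradicts the pointer-chasing bound when $C$ is large enough.
\end{IEEEproof}

\end{document}
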